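\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\esp}{\mathbb{E}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\wF}{\widehat{F}}
\newcommand{\wpi}{\widehat{\pi}}
\newcommand{\wmu}{\widehat{\mu}}
\newcommand{\ROC}{\mathrm{ROC}}
\newcommand{\wROC}{\widehat{\mathrm{ROC}}}
\newcommand{\ipw}{\mathrm{ipw}}
\newcommand{\conv}{\mathrm{conv}}
\newcommand{\kernel}{\mathrm{ker}}
\newcommand{\as}{\stackrel{a.s.}{\longrightarrow}}
\newcommand{\noi}{\medskip\noindent}

\begin{document}

\title{A short proof of the consistency of three ROC curve estimators with
biomarkers missing at random}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bianco, Boente, Gonz\'alez--Manteiga and P\'erez--Gonz\'alez (2022) proved the
consistency of three estimators of the ROC curve when biomarkers are missing at
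random: an inverse probability weighted estimator, its kernel--smoothed version
and a convolution--based estimator. We give one elementary proof for all three,
which includes the consistency of the marginal distribution estimators. We
assume that both marginal distribution functions are continuous and that the
healthy one is strictly increasing. As in the original work, weighting requires
propensities that are bounded away from zero and estimated with uniform strong
consistency. Convolution requires a regression model with errors independent of
the covariates and a fit that is strongly consistent uniformly on compact sets.
For the smoothed estimator, the proof gives uniform almost sure convergence,
instead of pointwise convergence in probability, whenever the bandwidth tends to
zero. It needs no parametric propensity model and no rate of convergence.
\end{abstract}

\section{Introduction}

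The Receiver Operating Characteristic (ROC) curve describes how well a continuous
biomarker separates a diseased population from a healthy one. Let $Y_D\sim F_D$
and $Y_H\sim F_H$ be the biomarker in each of them, and write
$G^{-1}(u)=\inf\{t: G(t)\ge u\}$ for a distribution function $G$. The threshold
rule with false positive rate $p$ has sensitivity
$$\ROC(p)=1-F_D\left(F_H^{-1}(1-p)\right),\qquad 0<p<1 .$$
It is well known that this curve is also the distribution function of the
placement value $Z=1-F_H(Y_D)$, see Pepe (2003). For complete samples, Hsieh and
Turnbull (1996) obtained the uniform strong consistency of the empirical curve,
and Pulit (2016) used placement values to define a smooth estimator.

Bianco \textsl{et al.} (2022) considered biomarkers that are missing at random.
Their Theorem 3.1 gives the uniform strong consistency of a weighted and of a
convolution--based estimator. Its proof imports the consistency of the marginal
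estimators from Bianco \textsl{et al.} (2010, 2019), passes to the quantiles,
then to the curve at a fixed point and finally to the whole curve. Bianco, Boente
and Pardo--Fern\'andez (2024) also follow the route through quantiles, with $F_D$
only continuous.

The harder result of Bianco \textsl{et al.} (2022) is their Theorem 3.2, on the
pointwise weak consistency of a weighted version of Pulit's estimator. There, the
integrated kernel is expanded to second order. The linear term is handled through
a kernel density estimator. The remainder is bounded by a multiple of
$\|\wF_H-F_H\|_\infty^2/h^2$, where $\wF_H$ estimates $F_H$ and $h$ is the
bandwidth. This calls for a root--$n$ rate for $\wF_H$, which is derived from
Donsker classes, asymptotic equicontinuity and an expansion of a parametric
propensity model. Our numbering and comparisons refer throughout to the arXiv
text; see also the later article Bianco \textsl{et al.} (2023).

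In this paper, we obtain both theorems from one observation. Given the data, each
estimator is the distribution function of a random variable that lies within
$\|\wF_H-F_H\|_\infty+h$ of a resampled placement value, where $h=0$ if there is
no smoothing. The estimation error is thus added to the bandwidth instead of
being divided by it, and no rate is required. The empirical process theory, both
expansions, the density estimator and the convergence of quantiles all drop out.
The saving is largest for Theorem 3.2. The original deduction of Theorem 3.1 is
already brief once the marginal results are granted, and here we prove those as
well. The only tools are the strong law of large numbers and the classical lemmas
of P\'olya and Slutsky.

The ingredients have precedents. The closest is Lemma 1 in Hajek and Kang (2022),
which bounds the L\'evy distance between two ROC curves by the Kolmogorov
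distances between their marginals. The case $h=0$ of our Proposition 3.2 is a
variant of it. Enclosing the distribution function of perturbed observations
between two shifts is the usual proof of Slutsky's lemma, and it is applied to
estimated scores in ROC analysis by Mart\'{\i}nez--Camblor (2025). For directly
observed data, it is known that kernel estimators of a continuous distribution
function need no lower bound on the bandwidth, see Chac\'on and
Rodr\'{\i}guez--Casal (2010). Finally, our treatment of the convolution follows
the plan of Sued and Yohai (2013) for parametric regression, in which each factor
is shown to converge weakly. Our contribution is to combine these ideas so that
the smoothed estimator costs no more than the other two.

Section 2 recalls the estimators and Section 3 states the results. All proofs are
in the Appendix.

\section{The estimators}

\subsection{The case of complete observations}

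Let $\wF_D$ and $\wF_H$ be distribution functions with finite support. Let $K$ be
a probability density vanishing outside $[-1,1]$ and put
$\mathcal{K}(t)=\int_{-\infty}^t K(u)\,du$. For $0<p<1$, define
\begin{align}
\wROC_0(p)&=1-\wF_D\left(\wF_H^{-1}(1-p)\right), \label{plug}\\
\wROC_h(p)&=\int \mathcal{K}\left(\frac{p-\{1-\wF_H(y)\}}{h}\right)d\wF_D(y),
\qquad h>0. \label{smooth}
\end{align}
With the empirical distribution functions of two complete samples, these are the
empirical ROC curve and the estimator of Pulit (2016). Missing values only change
the choice of $\wF_D$ and $\wF_H$.

\subsection{The situation of missing biomarkers}

For $i=D,H$, let $(y_{i,j},\bx_{i,j},\delta_{i,j})$, $1\le j\le n_i$, be the
first terms of an i.i.d.\ sequence with $y_{i,j}\sim F_i$. The covariate
$\bx_{i,j}\in\real^{d_i}$ is always recorded, and $\delta_{i,j}\in\{0,1\}$ is the
indicator that $y_{i,j}$ is recorded. The biomarkers are missing at random:
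\begin{equation}\label{mar}
\prob(\delta_{i,j}=1\mid y_{i,j},\bx_{i,j})=\pi_i(\bx_{i,j}).
\end{equation}
We take $\prob(\delta_{i,1}=1)>0$ throughout, since otherwise no biomarker is
ever observed and none of the estimators is defined.

Given an estimator $\wpi_i$ of the propensity $\pi_i$, the inverse probability
weighted estimator of $F_i$ is
$$
\wF_{i,\ipw}(t)=
\left\{\sum_{j=1}^{n_i}\frac{\delta_{i,j}}{\wpi_i(\bx_{i,j})}\right\}^{-1}
\sum_{j=1}^{n_i}\frac{\delta_{i,j}}{\wpi_i(\bx_{i,j})}\,\ind\{y_{i,j}\le t\}.
$$
Taking $\wF_i=\wF_{i,\ipw}$ in \eqref{plug} gives $\wROC_{\ipw}$, and the same
choice in \eqref{smooth} gives $\wROC_{\kernel}$.

The third estimator rests on the regression model
\begin{equation}\label{reg}
y_{i,j}=\mu_i(\bx_{i,j})+\epsilon_{i,j},\qquad
\epsilon_{i,j}\mbox{ independent of }\bx_{i,j}.
\end{equation}
Given an estimator $\wmu_i$ of $\mu_i$, every fitted value is added to every
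available residual:
$$
\wF_{i,\conv}(t)=\frac{1}{n_i\sum_{j=1}^{n_i}\delta_{i,j}}
\sum_{\ell=1}^{n_i}\sum_{j=1}^{n_i}\delta_{i,j}\,
\ind\left\{\wmu_i(\bx_{i,\ell})+y_{i,j}-\wmu_i(\bx_{i,j})\le t\right\}.
$$
Taking $\wF_i=\wF_{i,\conv}$ in \eqref{plug} gives $\wROC_{\conv}$. These are the
three estimators of Bianco \textsl{et al.} (2022).

\section{Consistency results}

Limits are taken as $\min(n_D,n_H)\to\infty$, and $\mathcal{S}_i$ denotes the
support of $\bx_{i,1}$. We use the following assumptions, for $i=D,H$.

\begin{itemize}
\item[\textbf{C1}] $\inf_{\bx\in\mathcal{S}_i}\pi_i(\bx)>0$.
\item[\textbf{C2}] $\sup_{\bx\in\mathcal{S}_i}|\wpi_i(\bx)-\pi_i(\bx)|\as 0$.
\item[\textbf{C3}] $\sup_{\bx\in\mathcal{C}}|\wmu_i(\bx)-\mu_i(\bx)|\as 0$ for
every compact set $\mathcal{C}\subset\real^{d_i}$.
\item[\textbf{C4$'$}] $F_D$ and $F_H$ are continuous, and $F_H$ is strictly
increasing on $\real$.
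\end{itemize}

The first three are those of Bianco \textsl{et al.} (2022). The last one follows
from their \textbf{C4} and \textbf{C5}, which ask for an everywhere positive
density of $F_H$ and a bounded density of $F_D$.

The first proposition is known, see Bianco \textsl{et al.} (2010, Theorem 4.1;
2019, Theorem 3.2) and Sued and Yohai (2013, Theorem 1). We prove it directly, so
that nothing below depends on those papers.

\noi\textbf{Proposition 3.1.} \textsl{Assume that \eqref{mar} holds and that
$F_i$ is continuous.
\begin{itemize}
\item[a)] Under \textbf{C1} and \textbf{C2}, with probability one $\wF_{i,\ipw}$
is eventually a distribution function and $\|\wF_{i,\ipw}-F_i\|_\infty\to 0$.
\item[b)] Under \eqref{reg} and \textbf{C3},
$\|\wF_{i,\conv}-F_i\|_\infty\as 0$.
\end{itemize}}

Let $R$ be the distribution function of $Z=1-F_H(Y_D)$ on the whole real line.
Under \textbf{C4$'$},
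$$R(p)=\prob\left(Y_D\ge F_H^{-1}(1-p)\right)=\ROC(p),\qquad 0<p<1 .$$
Moreover, $Z$ has no atoms, being a one--to--one function of $Y_D$. Hence $R$ is
a continuous distribution function, so it is uniformly continuous:
\begin{equation}\label{omega}
\omega(\eta):=\sup_{|s-t|\le\eta}|R(s)-R(t)|\longrightarrow 0
\quad\mbox{as }\eta\to 0 .
\end{equation}
The next bound is deterministic and covers \eqref{plug} and \eqref{smooth}
together.

\noi\textbf{Proposition 3.2.} \textsl{Assume \textbf{C4$'$}. Let $\wF_D$ and
$\wF_H$ be any distribution functions with finite support, and put
$\Delta_i=\|\wF_i-F_i\|_\infty$. Then, for all $0<p<1$ and $h\ge 0$,}
\begin{equation}\label{bound}
\left|\wROC_h(p)-\ROC(p)\right|\le \Delta_D+\omega(\Delta_H+h).
\end{equation}

Both theorems follow by inserting Proposition 3.1 into \eqref{bound}.

\noi\textbf{Theorem 3.1.} \textsl{Assume \eqref{mar} and \textbf{C4$'$}.
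\begin{itemize}
\item[a)] Under \textbf{C1} and \textbf{C2},
$\sup_{0<p<1}|\wROC_{\ipw}(p)-\ROC(p)|\as 0$.
\item[b)] Under \eqref{reg} and \textbf{C3},
$\sup_{0<p<1}|\wROC_{\conv}(p)-\ROC(p)|\as 0$.
\end{itemize}}

\noi\textbf{Theorem 3.2.} \textsl{Assume \eqref{mar}, \textbf{C1}, \textbf{C2}
and \textbf{C4$'$}. Let the bandwidth $h=h(p)>0$, which may depend on $p$ and on
the data, satisfy $\bar h=\sup_{0<p<1}h(p)\as 0$. Then}
$$\sup_{0<p<1}\left|\wROC_{\kernel}(p)-\ROC(p)\right|\as 0 .$$

These statements contain the theorems with the same numbers in Bianco
\textsl{et al.} (2022). Their Theorem 3.2 gives convergence in probability at a
fixed $p$, and it also assumes a continuously differentiable kernel
(\textbf{C6}), that $n_D/(n_D+n_H)\to\tau\in(0,1)$ (\textbf{C7}), that
$n_Dh^2\to\infty$ (part of \textbf{C8}), and a parametric model for $\pi_H$ with
smoothness, moment and entropy conditions (\textbf{C9}), fitted at the root--$n$
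rate. None of these is used here.

The gain matters for the local bandwidth of Pulit (2016) used in their Monte
Carlo study,
$$h(p)=\left(1+1.8\,n_D^{-1/5}\right)\sqrt{5p(1-p)/(2n_H)} .$$
Under \textbf{C7}, $n_Dh(p)^2$ stays bounded, so this choice does not satisfy
\textbf{C8}. Since $\bar h\to 0$, it is covered by Theorem 3.2 above.

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\section{Appendix}

Besides the strong law of large numbers, we use two textbook facts, see van der
Vaart (1998, Chapter 2).

\begin{itemize}
\item[(P)] (P\'olya) Distribution functions that converge to a distribution
function $G$ at every rational point converge weakly to $G$. If $G$ is
continuous, weak convergence to $G$ implies uniform convergence.
\item[(S)] (Slutsky, together with the weak continuity of convolution) Let $A_n$
and $B_n$ be independent, with laws converging weakly to $G_1$ and $G_2$, and let
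$C_n\to 0$ in probability. Then the law of $A_n+B_n+C_n$ converges weakly to
$G_1*G_2$.
\end{itemize}

We write $\prob^*$ for probabilities over auxiliary random variables, with the
data held fixed.

\noi\textsc{Proof of Proposition 3.1.} We drop the index $i$ and let
$(y,\bx,\delta)$ be a generic observation. Below, $t$ ranges over the countable
set $\mathbb{Q}\cup\{+\infty\}$, so each use of the strong law holds almost
surely for all $t$ at once.

\smallskip
a) Put $\widehat T_n(t)=n^{-1}\sum_{j}\delta_j\ind\{y_j\le t\}/\wpi(\bx_j)$, and
let $T_n(t)$ be the same average with $\pi$ in place of $\wpi$. By \eqref{mar},
the summands of $T_n(t)$ have mean $F(t)$, so $T_n(t)\as F(t)$. By \textbf{C1}
and \textbf{C2}, almost surely $\wpi$ is eventually positive on $\mathcal{S}$ and
$$|\widehat T_n(t)-T_n(t)|\le
\sup_{\bx\in\mathcal{S}}\left|\frac{1}{\wpi(\bx)}-\frac{1}{\pi(\bx)}\right|
\longrightarrow 0 .$$
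Thus $\wF_{\ipw}=\widehat T_n/\widehat T_n(+\infty)$ is eventually a distribution
function and converges to $F$ at every rational point. Now apply (P).

\smallskip
b) Put $a=\prob(\delta=1)>0$ and $r_n=\wmu-\mu$. Since $\epsilon=y-\mu(\bx)$ is a
function of $(y,\bx)$ and is independent of $\bx$, \eqref{mar} gives
$\esp[\delta\,\ind\{\epsilon\le t\}]=\esp[\pi(\bx)\ind\{\epsilon\le t\}]
=a\,\prob(\epsilon\le t)$.

Draw two independent indices, $L$ uniform on $\{1,\dots,n\}$ and $J$ uniform on
$\{j\le n:\delta_j=1\}$. By definition, $\wF_{\conv}$ is the distribution
function under $\prob^*$ of
\begin{equation}\label{sum}
\mu(\bx_L)+\epsilon_J+\{r_n(\bx_L)-r_n(\bx_J)\}.
\end{equation}
By the strong law, almost surely $a_n:=n^{-1}\sum_j\delta_j\to a$ and, for all
$t$,
\begin{gather*}
\prob^*(\mu(\bx_L)\le t)\to\prob(\mu(\bx)\le t),\qquad
\prob^*(\|\bx_L\|>t)\to\prob(\|\bx\|>t),\\
\prob^*(\epsilon_J\le t)=\frac{1}{n\,a_n}\sum_{j=1}^n
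\delta_j\ind\{\epsilon_j\le t\}\to\prob(\epsilon\le t).
\end{gather*}
Fix a data sequence for which these limits hold and $r_n\to 0$ uniformly on
$\{\|\bx\|\le M\}$ for every integer $M$. By \textbf{C3}, almost every sequence
qualifies. For every $\eta>0$ and every such $M$,
$$\limsup_n\prob^*(|r_n(\bx_L)|>\eta)\le\lim_n\prob^*(\|\bx_L\|>M)
=\prob(\|\bx\|>M).$$
Letting $M\to\infty$ shows that $r_n(\bx_L)\to 0$ in $\prob^*$--probability. So
does $r_n(\bx_J)$, because $\prob^*(J=j)\le\prob^*(L=j)/a_n$ for each $j$. By (P)
and (S), the law of \eqref{sum} converges weakly to the convolution of the laws
of $\mu(\bx)$ and $\epsilon$, which is $F$ by \eqref{reg}. By (P), the
convergence is uniform. \hfill$\square$

\noi\textsc{Proof of Proposition 3.2.} Let $Y^*\sim\wF_D$, let $U$ be independent
of $Y^*$ with density $K$, and put
$$
Z^*=1-F_H(Y^*),\qquad
W=\begin{cases}
1-\wF_H(Y^*)+hU & \mbox{if } h>0,\\
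1-\wF_H(Y^*-) & \mbox{if } h=0,
\end{cases}
$$
where $\wF_H(y-)$ is the left limit at $y$. Then $\wROC_h(p)=\prob^*(W\le p)$.
For $h>0$, this is \eqref{smooth} after conditioning on $Y^*$. For $h=0$, it is
\eqref{plug}. Indeed, $y>\wF_H^{-1}(1-p)$ means that $\wF_H(s)\ge 1-p$ for some
$s<y$, and this is equivalent to $\wF_H(y-)\ge 1-p$ because $\wF_H$ has finite
support.

The bound $|\wF_i-F_i|\le\Delta_i$ also holds for left limits. As $|U|\le 1$, we
get
$$|W-Z^*|\le\eta:=\Delta_H+h .$$
Next, for every real $q$, the set $\{y:1-F_H(y)\le q\}$ is a half--line, empty or
all of $\real$. Its probabilities under $\wF_D$ and $F_D$, which are
$\prob^*(Z^*\le q)$ and $R(q)$, therefore differ by at most $\Delta_D$. Hence
\begin{align*}
\wROC_h(p)&\le\prob^*(Z^*\le p+\eta)\le R(p+\eta)+\Delta_D
\le R(p)+\omega(\eta)+\Delta_D,\\
\wROC_h(p)&\ge\prob^*(Z^*\le p-\eta)\ge R(p-\eta)-\Delta_D
\ge R(p)-\omega(\eta)-\Delta_D .
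\end{align*}
Since $R(p)=\ROC(p)$, this is \eqref{bound}. \hfill$\square$

\noi\textsc{Proof of Theorems 3.1 and 3.2.} Put $\bar h=0$ in Theorem 3.1. In
each case, Proposition 3.1 shows that, almost surely, Proposition 3.2 eventually
applies and $\Delta_D,\Delta_H\to 0$. By \eqref{bound}, the supremum of the error
over $0<p<1$ is at most $\Delta_D+\omega(\Delta_H+\bar h)$, which tends to zero
almost surely by \eqref{omega}. \hfill$\square$

\small
\section*{References}
\begin{description}

\item Bianco, A., Boente, G., Gonz\'alez--Manteiga, W. and P\'erez--Gonz\'alez,
A. (2010). Estimation of the marginal location under a partially linear model
with missing responses. \textsl{Computational Statistics and Data Analysis},
\textbf{54}, 546--564.

\item Bianco, A., Boente, G., Gonz\'alez--Manteiga, W. and P\'erez--Gonz\'alez,
A. (2019). Plug--in marginal estimation under a general regression model with
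missing responses and covariates. \textsl{TEST}, \textbf{28}.

\item Bianco, A., Boente, G., Gonz\'alez--Manteiga, W. and P\'erez--Gonz\'alez,
A. (2022). Estimators for covariate-adjusted ROC curves with missing biomarkers
values. arXiv:2201.06483.

\item Bianco, A., Boente, G., Gonz\'alez--Manteiga, W. and P\'erez--Gonz\'alez,
A. (2023). Estimators for ROC curves with missing biomarkers values and
informative covariates. \textsl{Statistical Methods and Applications},
\textbf{32}, 931--956.

\item Bianco, A., Boente, G. and Pardo--Fern\'andez, J. C. (2024). ROC curve
analysis for functional markers. arXiv:2407.20929.

\item Chac\'on, J. E. and Rodr\'{\i}guez--Casal, A. (2010). A note on the
universal consistency of the kernel distribution function estimator.
\textsl{Statistics and Probability Letters}, \textbf{80}, 1414--1419.

\item Hajek, B. and Kang, X. (2022). Maximum likelihood estimation of optimal
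receiver operating characteristic curves from likelihood ratio observations.
arXiv:2202.01956.

\item Hsieh, F. and Turnbull, B. W. (1996). Nonparametric and semiparametric
estimation of the receiver operating characteristic curve. \textsl{Annals of
Statistics}, \textbf{24}, 25--40.

\item Mart\'{\i}nez--Camblor, P. (2025). Using functional information for binary
classifications. arXiv:2512.03761.

\item Pepe, M. S. (2003). \textsl{The Statistical Evaluation of Medical Tests for
Classification and Prediction}. Oxford University Press, New York.

\item Pulit, M. (2016). A new method of kernel--smoothing estimation of the ROC
curve. \textsl{Metrika}, \textbf{79}, 603--634.

\item Sued, M. and Yohai, V. (2013). Robust location estimation with missing
data. \textsl{Canadian Journal of Statistics}, \textbf{41}, 111--132.

\item van der Vaart, A. W. (1998). \textsl{Asymptotic Statistics}. Cambridge
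University Press, Cambridge.

\end{description}
\end{document}
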